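\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lr}{lr}
\DeclareMathOperator{\nr}{nr}
\DeclareMathOperator{\val}{val}

\title{Which Weights Admit Weighted Low Rank Approximation\\ from Few Matrix-Vector Products?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
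Given $n\times n$ matrices $W$ and $A$, weighted low-rank approximation asks for a rank-$k$ matrix $X$ minimizing $\|W\circ(A-X)\|_F^2$. Li, Liang, Shi and Song asked when dense instances can be solved below quadratic cost, and treated the case where $W$ and $W\circ A$ have few distinct rows and columns. We let $A$ be arbitrary and access it through matrix-vector products. For \emph{every} weight matrix $W$, we determine how many products are needed, up to a polynomial. The answer is a parameter $\lr(W)$ that we call the local rank. A $(1+\epsilon)$-approximation of rank $k$ can be found from $\poly(\lr(W),k,1/\epsilon,\log n)$ products. Conversely, any adaptive algorithm needs $\Omega(\lr(W))$ products, even for $k=1$, a constant approximation factor and an output of unrestricted rank. Thus $n^{o(1)}$ products suffice exactly when $\lr(W)=n^{o(1)}$. For noiseless instances of fixed rank we give a characterization that is tight up to a logarithm. Our bounds count products with $A$, and not the computation between them.
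\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Weighted low-rank approximation \cite{sj03} fits a low-rank matrix to data whose entries matter to different degrees. It covers matrix completion, principal component analysis with unequal noise levels, and importance-weighted model compression. We use the following formulation, where $\circ$ is the entrywise product.

\begin{definition}\label{def:problem}
Fix a nonzero $W\in\R_{\ge0}^{n\times n}$ and $1\le k\le n$. Let $\cM$ be the closure of $\{W\circ X:\rank(X)\le k\}$. For $A\in\R^{n\times n}$, put
\[
\OPT:=\inf_{\rank(X)\le k}\|W\circ(A-X)\|_F^2=\min_{M\in\cM}\|W\circ A-M\|_F^2 .
\]
The task is to find $M\in\cM$ with $\|W\circ A-M\|_F^2\le(1+\epsilon)\OPT$.
\end{definition}

The closure serves only to make the minimum exist. Any $M\in\cM$ can be turned into factors $U,V\in\R^{n\times k}$, with any prescribed positive additive error, without looking at $A$.

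Li, Liang, Shi and Song \cite{llss25} asked whether dense instances can be handled without paying for all $n^2$ entries. Their example is attention, where $A$ is the attention matrix and $W$ is the mask. They consider instances in which both $W$ and $W\circ A$ have few distinct rows and columns.

Repeated rows are one of many reasons why a dense matrix can be cheap to use. The usual way to treat all such reasons together is to access $A$ through \emph{queries} $x\mapsto Ax$ and $x\mapsto A^\top x$. A query costs almost linear time for a Toeplitz matrix or a product of a few sparse matrices. Fast attention algorithms approximate the same operation \cite{as23}. Queries also cost $n^{1+o(1)}$ time in the setting of \cite{llss25}, once the classes of equal rows and columns are known and $A$ is set to zero wherever $W$ is. Reading all of $A$ takes $n$ queries. This leads to our question:
\begin{center}
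\emph{For which weight matrices $W$ can we solve the problem, for every $A$, with $n^{o(1)}$ queries?}
\end{center}

The obstacle is that a product with $A$ mixes entries of very different weights, and entries of small weight may be huge. We answer the question using the following parameter.

\begin{definition}[Majorants and local rank]\label{def:lr}
A \emph{$(q,\lambda)$-majorant} of a nonnegative matrix $W$ is a random real matrix $Z$ of the same shape, always of rank at most $q$, such that for all $i,j$,
\[
\Pr[\,|Z_{ij}|\ge W_{ij}\,]\ge 1/2
\qquad\text{and}\qquad
\E[Z_{ij}^2]\le\lambda W_{ij}^2 .
\]
The \emph{local rank} $\lr(W)$ is the least integer $q\ge1$ such that, for every $s$, every submatrix of $W$ with at most $s$ rows and at most $s$ columns has a $(q,qs)$-majorant.
\end{definition}

So an $s\times s$ submatrix must resemble a low-rank matrix only in magnitude, and only up to a factor of about $\sqrt s$ in each entry.

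\begin{theorem}[Main result]\label{thm:main}
Let $W$ be any nonzero weight matrix, let $q=\lr(W)$, and let $1\le k\le n$.
\begin{itemize}
\item {\bf Part 1.} For every $\epsilon\in(0,1)$, there is an algorithm that makes $\poly(q,k,1/\epsilon,\log n)$ queries and, for every $A$, solves the problem of Definition~\ref{def:problem} with probability at least $0.9$.
\item {\bf Part 2.} Let $\alpha\ge1$. Suppose that for every $A$, with probability at least $0.9$, a randomized adaptive algorithm outputs a matrix $\wh A$, of any rank, with
\[
\|W\circ(A-\wh A)\|_F^2\le\alpha\OPT+0.01\|W\circ A\|_F^2 .
\]
Then it makes $\Omega(q/\alpha)$ queries.
\item {\bf Part 3.} To estimate $\|W\circ A\|_F^2$ within a factor $100$ with probability $0.9$, $\Omega(q)$ queries are necessary and $\poly(q,\log n)$ are sufficient.
\end{itemize}
The polynomials and the hidden constants are absolute.
\end{theorem}

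There is no assumption on incoherence, bit length or the range of the weights. Part~1 has no additive error and does not increase the rank. The three parts together give the answer to our question.

\begin{corollary}\label{cor:equiv}
For any sequence of nonzero weight matrices $W\in\R_{\ge0}^{n\times n}$, the following are equivalent.
\begin{enumerate}
\item $\lr(W)=n^{o(1)}$.
\item Whenever $k/\epsilon=n^{o(1)}$, the problem can be solved with $n^{o(1)}$ queries.
\item For $k=1$, an $n^{o(1)}$-approximation of unrestricted rank can be found with $n^{o(1)}$ queries.
\item $\|W\circ A\|_F^2$ can be estimated within a factor $100$ with $n^{o(1)}$ queries.
\end{enumerate}
\end{corollary}

In particular, for every $W$, minimizing the objective costs only polynomially more queries than roughly evaluating it at one point.

Truly subquadratic access to $A$ corresponds to $n^{1-\Omega(1)}$ queries, and a polynomial loss is too coarse to locate that threshold. We remove the loss in two settings. Let $\nr(W)$ be the least rank of a real matrix with the same zero pattern as $W$. This is the nondeterministic rank of \cite{dw03}.

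\begin{theorem}[Sharp bounds]\label{thm:sharp}
The following hold for success probability $0.9$.
\begin{itemize}
\item {\bf Part 1.} For every $W$, under the promise $\OPT=0$, the number of queries needed is at least $\Omega(\nr(W)/\log n)$ and at most $(2k+1)\nr(W)$.
\item {\bf Part 2.} Suppose that $W$ has a $(q,\lambda)$-majorant with $\lambda\ge1$, and let $c>0$ be a constant. Then $\wt O(kq\lambda^2/\epsilon^2)$ queries suffice to find $M\in\cM$ with
\[
\|W\circ A-M\|_F^2\le(1+\epsilon)\OPT+n^{-c}\|W\circ A\|_F^2 .
\]
\end{itemize}
\end{theorem}

Here $\wt O$ hides powers of $\log(n\lambda/\epsilon)$. Part~2 gives $\wt O(kr/\epsilon^2)$ queries for weights of rank $r$, and $\wt O(kd/\epsilon^2)$ for masks with at most $d$ zeros per row. The dependence on $r$ and $d$ is optimal up to logarithms. Section~\ref{sec:examples} proves this, along with the following estimates.

\begin{center}
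\begin{tabular}{ll}
\hline
Weights & Local rank\\
\hline
Rank $r$ (for example, $r$ distinct rows) & $\le r$\\
Entrywise within a factor $\kappa$ of a rank-$r$ matrix & $\le\max\{r,\lceil\kappa\rceil\}$\\
Mask with at most $d\ge1$ zeros per row & $\le 2d$\\
Block-diagonal or block-causal mask with $r$ blocks & between $r/2$ and $r$\\
Sliding-window mask $|i-j|\le w$ & $\ge (n-w)/2$\\
Causal mask & $\ge n/2$\\
\hline
\end{tabular}
\end{center}

Hence the block masks of \cite{llss25} need few queries for every $A$. Under the causal mask, no algorithm saves more than a constant factor over reading the whole matrix.

\paragraph{Comparison with Previous Works.}
The results of \cite{rsw16,wy24,llss25} give sufficient conditions on $W$, namely low rank or few distinct rows. The accompanying lower bounds in \cite{rsw16,wy24} use specially chosen weights. Musco, Musco and Woodruff \cite{mmw21} obtain additive error at a larger rank for masks of small communication complexity. They ask whether some complexity measure of the mask characterizes the difficulty of the problem. Theorem~\ref{thm:main} supplies such a measure for query complexity, for all nonnegative weights. To our knowledge no such characterization was known. It also reveals new easy cases: some weights have constant local rank although they are polynomially far, entrywise, from every matrix of rank $n^{0.4}$ (Lemma~\ref{lem:separation}). Those earlier works bound the total running time, and we do not; see Section~\ref{sec:limitation}.

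For the lower bound, we run an algorithm on pure noise. The linear measurements it makes span a space of low-rank matrices, and a Gaussian element of this space yields a majorant. The space has dimension about $s$ times the number of queries, which explains the factor $s$ in Definition~\ref{def:lr}.

The main work is to show that such weak majorants are enough. They allow us to discard half of the rows and columns while keeping a heavy entry, and this yields a sampler for the weighted residual. They also force every matrix $W\circ Y$ with $Y$ of low rank to be spread out relative to its row and column norms. This reduces the search for a descent direction to a dense constraint satisfaction problem, which a few rows and columns suffice to solve.

{\bf Roadmap.}
Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} collects tools. Section~\ref{sec:warmup} treats the noiseless case. Section~\ref{sec:lower} proves the lower bounds of Theorem~\ref{thm:main}, and Sections~\ref{sec:sample}--\ref{sec:recover} prove its upper bounds. Section~\ref{sec:global} completes Theorem~\ref{thm:sharp}. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

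\section{RELATED WORK}\label{sec:related}

\subsection{Weighted Low Rank Approximation}
The problem is NP-hard already for $k=1$ \cite{gg11}. For weights of rank $r$, Razenshteyn, Song and Woodruff \cite{rsw16} give a $(1+\epsilon)$-approximation in time $n^{O(k^2r/\epsilon)}$. For exact completion they replace the mask by a low-rank matrix with the same support, as we do in Section~\ref{sec:warmup}. Woodruff and Yasuda \cite{wy24} approximate $W\circ A$ at rank $kr$ and then divide by $W$. Our initialization adapts this idea. Random low-rank substitutes for a mask, built from one-sided communication protocols, appear in \cite{mmw21}. They are special cases of majorants.

\subsection{Matrix-Vector Query Complexity}
See \cite{swyz19} for the query model. Amsel et al.\ \cite{aac25} study approximation from general matrix families. Musco and Ramesh \cite{mr26} characterize, up to a logarithm, the complexity of approximation with any fixed sparsity pattern, and their result is the closest to ours in spirit. Both works measure error in the unweighted norm. If masked approximation is written in that form, as low-rank plus sparse approximation, then the ignored entries must be recovered too. In our problem they need not be. For example, a mask with two equal diagonal blocks has local rank at most $2$, although it ignores $n^2/2$ arbitrary entries.

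\subsection{Sampling and Sketching Techniques}
We borrow several known techniques. Random rescaling to reduce sampling to heavy hitters comes from \cite{ako11,a17}. Enumerating the labels of a sample in a dense problem comes from \cite{akk99}; see \cite{aim14} for large alphabets. The energy argument in Section~\ref{sec:recover} is that of the weak regularity lemma \cite{fk99}. Section~\ref{sec:global} uses a variant of the CUR decomposition \cite{dkm06}. Bounding relative entropy one measurement at a time is standard in adaptive sensing \cite{acd13}.

\section{PRELIMINARY}\label{sec:prelim}

We assume $n\ge2$ and write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Rows, columns and submatrices of $F$ are written $F_{i,*}$, $F_{*,j}$ and $F[S,T]$. Algorithms know $W$ and use exact real arithmetic. Query counts are worst-case. Reading a row, a column or an entry costs one query.

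\subsection{Working with Majorants}
If $Z=\sum_{l=1}^q a_lb_l^\top$, then $(Z\circ A)x=\sum_l a_l\circ A(b_l\circ x)$. So a product with $Z\circ A$ or its transpose costs $q$ queries, and the same holds on submatrices. We also use $\rank(Z\circ Y)\le\rank(Z)\rank(Y)$.

Matrices $Z_1,\dots,Z_m$ \emph{cover} $W$ if each $(i,j)$ has some $t$ with $|(Z_t)_{ij}|\ge W_{ij}$. Any $m$ independent copies of a majorant cover $W$ with probability at least $1-n^22^{-m}$. Given a cover, assign each entry with $W_{ij}>0$ to the first such $t$. Let $(\omega_t)_{ij}=W_{ij}/(Z_t)_{ij}$ on the entries assigned to $t$, and $0$ elsewhere. Then
\begin{equation}\label{eq:cover}
W=\sum_{t=1}^m\omega_t\circ Z_t,
\end{equation}
where the $\omega_t$ have disjoint supports and entries in $[-1,1]$.

\subsection{Sketching and Sampling Tools}

\begin{fact}[{\cite[Theorem 10.5]{hmt11}}]\label{fact:svd}
For $K\ge2$ and any matrix $F$, from $O(K)$ products with $F$ and $F^\top$ one can compute $\wh F$ with $\E\|F-\wh F\|_F\le\sqrt2\min_{\rank(X)\le K}\|F-X\|_F$.
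\end{fact}

\begin{fact}[Johnson--Lindenstrauss]\label{fact:jl}
Let $\delta,\beta\in(0,1/2]$, and let $G$ have $b=O(\delta^{-2}\log(1/\beta))$ columns of independent $\mathcal N(0,1/b)$ entries. For a fixed row vector $y$ and index $j$, we have $\E\|yG\|^2=\|y\|^2$. With probability $1-\beta$, we have $|(yGG^\top)_j-y_j|\le\delta\|y\|$ and $\frac12\|y\|\le\|yG\|\le\frac32\|y\|$.
\end{fact}

\begin{fact}[Symmetrization and Massart's lemma; see \cite{blm13}]\label{fact:uniform}
Let $x_1,\dots,x_t$ be independent copies of $x$, and let $\mathcal F$ be a finite family of functions with values in $[-L,L]$. For any function $e$,
\[
\E\max_{f\in\mathcal F}\Big|\frac1t\sum_{l=1}^te(x_l)f(x_l)-\E[e(x)f(x)]\Big|
\le 2L\sqrt{\frac{2\ln(2|\mathcal F|)}{t}}\cdot\big(\E[e(x)^2]\big)^{1/2}.
\]
\end{fact}

\begin{fact}[Row sampling]\label{fact:chernoff}
Let $F$ have $d$ columns and let $\delta,\beta\in(0,1/2]$. Let $P$ sample $t=O(\delta^{-2}\log(d/\beta))$ rows independently with probabilities $p_i\ge\|F_{i,*}\|^2/\varrho$, scaling row $i$ by $(tp_i)^{-1/2}$. With probability $1-\beta$, for all $x$,
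\[
\big|\|PFx\|^2-\|Fx\|^2\big|\le\tfrac12\|Fx\|^2+\delta^2\varrho\|x\|^2 .
\]
\end{fact}
\begin{proof}
The random matrix $F_{i,*}^\top F_{i,*}/p_i+\delta^2\varrho I$ is at most $1+\delta^{-2}$ times its mean in the semidefinite order. Normalize the mean to $I$ and apply the matrix Chernoff bound \cite{t12}.
\end{proof}

\begin{fact}\label{fact:exp}
Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and let $c_j\ge0$ have sum $C$. Then $\max_jc_j/\xi_j$ has the law of $C/\xi_1$. With probability $0.99$, we have $\sum_jc_j/\xi_j\le\Lambda C$, where $\Lambda:=200(1+\ln(200n))$.
\end{fact}
\begin{proof}
Rates add under the minimum of independent exponentials, which gives the first claim. All $\xi_j$ exceed $a=1/(200n)$ with probability $0.995$. Also $\E[\xi_j^{-1}\mathbf 1[\xi_j>a]]\le1+\ln(1/a)$, so Markov's inequality gives the second claim.
\end{proof}

\subsection{Adaptive Measurements of Gaussian Noise}
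The query $Ax$ consists of the scalar measurements $\langle e_ix^\top,A\rangle$ for $i\in[n]$. The query $A^\top x$ consists of the measurements $\langle xe_j^\top,A\rangle$. Let $\cS$ be the span of all measurement matrices used in a run with $Q$ queries. Every matrix in $\cS$ has rank at most $Q$. If $|S|,|T|\le s$, then the restriction of $\cS$ to $S\times T$ has dimension at most $Qs$.

\begin{lemma}\label{lem:adaptive}
Fix matrices $\sigma\ge0$ and $\Delta$, and let $N$ have independent entries $N_{ij}\sim\mathcal N(0,\sigma_{ij}^2)$. Suppose that an event $\mathcal E$, determined by the output of an algorithm, satisfies $\Pr_N[\mathcal E]-\Pr_{N+\Delta}[\mathcal E]\ge1/2$, where the subscript is the input. Then on input $N$, with probability at least $1/4$, the space $\cS$ contains a matrix $Z$ with
\[
|\langle Z,\Delta\rangle|>\tfrac12\|\sigma\circ Z\|_F .
\]
\end{lemma}
\begin{proof}
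Perform the scalar measurements one at a time. Stop just before the first one that would put such a $Z$ in the span. Orthonormalize the measurements as they arrive, with respect to the seminorm $\|\sigma\circ Z\|_F$. A remainder of seminorm zero has $\langle Z,\Delta\rangle=0$ by the stopping rule. It returns $0$ on both inputs, so we omit it.

Let $Z_1,Z_2,\dots$ be the remaining measurements. Given the past and the algorithm's coins, the answer to $Z_t$ has law $\mathcal N(0,1)$ on input $N$ and $\mathcal N(\langle Z_t,\Delta\rangle,1)$ on input $N+\Delta$. The stopping rule gives $\sum_t\langle Z_t,\Delta\rangle^2\le1/4$. By the chain rule, the two stopped transcripts have relative entropy at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Therefore
\[
\Pr\nolimits_N[\mathcal E]\le\Pr\nolimits_N[\text{stop}]+\Pr\nolimits_N[\mathcal E\text{ and no stop}]\le\Pr\nolimits_N[\text{stop}]+\Pr\nolimits_{N+\Delta}[\mathcal E]+1/4 .\qedhere
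\]
\end{proof}

\section{WARMUP}\label{sec:warmup}

The noiseless case shows in a simple form how an algorithm yields a low-rank matrix.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, Part 1]
{\bf Upper bound.} Let $Z$ have rank $r=\nr(W)$ and the support of $W$. Since $\OPT=0$, the matrix $Z\circ A$ is a limit of matrices of rank at most $kr$, so its rank is at most $kr$. It suffices to recover it.

Compute $(Z\circ A)g$ for one Gaussian vector $g$, using $r$ queries. We maintain a remainder $R$, equal to $Z\circ A$ minus a known matrix, so $Rg$ is always known. Initially $R=Z\circ A$. While $Rg\ne0$, choose $i$ with $(Rg)_i\ne0$ and read row $i$. Choose $j$ with $R_{ij}\ne0$, read column $j$, and replace $R$ by $R-R_{*,j}R_{i,*}/R_{ij}$.

This elimination step lowers the rank by one, so the loop uses at most $2kr$ queries. Each remainder is determined by $A$ and a sequence of pivots, so only finitely many remainders are possible. Almost surely $g$ lies in the kernel of no nonzero one. The loop therefore ends with $R=0$.

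{\bf Lower bound.} Consider an algorithm with $Q$ queries. Let $\sigma$ be the indicator of the zeros of $W$. Fix $(i,j)$ with $W_{ij}>0$, and let $\Delta=he_ie_j^\top$ with $h>0$. Both $N$ and $N+\Delta$ satisfy the promise, and the correct output is $0$ only for $N$. By Lemma~\ref{lem:adaptive}, with probability at least $1/4$ some $Z\in\cS$ has $h|Z_{ij}|>\frac12\|\sigma\circ Z\|_F$.

These events decrease as $h\downarrow0$, so their intersection also has probability at least $1/4$. On the intersection, the functional $Z\mapsto Z_{ij}$ is unbounded with respect to a seminorm on the finite-dimensional space $\cS$. Hence some $Z\in\cS$ has $\sigma\circ Z=0$ and $Z_{ij}\neq0$.

Add up the spaces from $O(\log n)$ independent runs. With positive probability, the sum contains such a matrix for every $(i,j)$ in the support of $W$. A generic linear combination of these matrices has exactly the support of $W$, and its rank is $O(Q\log n)$.
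\end{proof}

\section{LOWER BOUND ON QUERIES}\label{sec:lower}

We now put noise on all entries of a submatrix, and use a separation argument to handle all noise levels at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2, and of the lower bound in Part 3]
Let the algorithm make $Q$ queries. Fix $S,T$ of size at most $s$. We may assume $W[S,T]\ne0$, since otherwise $Z=0$ is a majorant. Let $\sigma$ be positive on $S\times T$ and zero elsewhere, with $\|\sigma\circ W\|_F=1$. Let $N$ be as in Lemma~\ref{lem:adaptive}. By Markov's inequality, $\|W\circ N\|_F^2\le10$ with probability $0.9$.

{\bf Step 1: the algorithm detects one large entry.}
Fix $(i,j)\in S\times T$ with $W_{ij}>0$, and put $\Delta=(h/W_{ij})e_ie_j^\top$ with $h=20\sqrt\alpha$. For $X\in\{0,\Delta\}$, the input $N+X$ has $\OPT\le\|W\circ N\|_F^2$. So with probability at least $0.8$,
\[
\|W\circ(\wh A-X)\|_F\le\sqrt{10}+\sqrt{10\alpha}+0.1(h+\sqrt{10})<h/2 .
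\]
Thus the event $W_{ij}|\wh A_{ij}|<h/2$ satisfies the hypothesis of Lemma~\ref{lem:adaptive}. For Part~3, take instead $h=400$ and the event that the estimate is at most $1000$. In both cases, on input $N$, with probability at least $1/4$,
\begin{equation}\label{eq:leverage}
\text{some } Z\in\cS \text{ has } |Z_{ij}|>\frac{W_{ij}}{2h}\|\sigma\circ Z\|_F .
\end{equation}

{\bf Step 2: a majorant on average.}
Run the algorithm eight times, with independent coins and independent copies of $N$. Let $\cS'$ be the sum of the eight spaces, restricted to $S\times T$. Its elements have rank at most $8Q$, and its dimension is at most $8Qs$. Choose a basis $Z_1,Z_2,\dots$ of $\cS'$ that is orthonormal for $\|\sigma\circ Z\|_F$. Set $Z=4h\sum_tg_tZ_t$, where the $g_t$ are independent standard Gaussians.

For each $(i,j)$ with $W_{ij}>0$, the space $\cS'$ satisfies \eqref{eq:leverage} with probability at least $1-(3/4)^8>0.89$. In that case $\sum_t(Z_t)_{ij}^2>W_{ij}^2/(4h^2)$ by Cauchy--Schwarz. So, given $\cS'$, the entry $Z_{ij}$ is Gaussian with standard deviation above $2W_{ij}$. We conclude that
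\begin{equation}\label{eq:average}
\Pr[|Z_{ij}|\ge W_{ij}]\ge0.89\cdot0.6>\tfrac12\ \text{ on } S\times T,
\qquad
\sum_{i,j}\sigma_{ij}^2\E[Z_{ij}^2]\le128h^2Qs=:\lambda .
\end{equation}

{\bf Step 3: a majorant in every entry.}
Let $\mathcal K$ be the set of $V\in\R^{S\times T}$ for which some random $Z$ of rank at most $8Q$ satisfies $\Pr[|Z_{ij}|\ge W_{ij}]\ge1/2$ and $\E[Z_{ij}^2]\le V_{ij}$ for all $i,j$. This set is closed upward, and it is convex because we can mix distributions.

It is also closed. Indeed, a sequence of distributions with bounded second moments has a weakly convergent subsequence. The conditions $\rank(Z)\le8Q$ and $|Z_{ij}|\ge W_{ij}$ define closed sets, so the lower bounds on their probabilities pass to the limit. The moment bounds pass to the limit by Fatou's lemma.

Suppose that $(\lambda W_{ij}^2)\notin\mathcal K$. By separation, there is a matrix $c$ with
\[
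\lambda\sum_{i,j}c_{ij}W_{ij}^2<\inf_{V\in\mathcal K}\langle c,V\rangle .
\]
Upward closure forces $c\ge0$. Every $V\in\mathcal K$ is nonnegative, so the inequality survives a small increase of all entries of $c$. After rescaling, we may therefore assume $c>0$ and $\sum c_{ij}W_{ij}^2=1$. Taking $\sigma_{ij}=\sqrt{c_{ij}}$ contradicts \eqref{eq:average}.

Thus $W[S,T]$ has an $(8Q,128h^2Qs)$-majorant. Since $S,T$ were arbitrary, $\lr(W)=O(h^2Q)$.
\end{proof}

\section{SAMPLING THE RESIDUAL}\label{sec:sample}

In Sections~\ref{sec:sample}--\ref{sec:recover}, $q=\lr(W)$. A \emph{residual} is a matrix $R=W\circ A'$ such that a product with $A'$ or its transpose costs one query. The matrix $W\circ A$ is a residual. Residuals remain residuals when we scale their rows and columns, or subtract a known matrix supported on the support of $W$. Since $\lr(W^\top)=\lr(W)$, all statements about rows also hold for columns.

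\begin{lemma}[Finding a heavy entry]\label{lem:heavy}
Let $R\ne0$ be a residual and $\theta\in(0,1)$. With $\poly(q,1/\theta,\log n)$ queries, we can output a nonempty list of at most $8/\theta$ rows. For any fixed entry with $R_{i_0j_0}^2\ge\theta\|R\|_F^2$, the list contains $i_0$ with probability at least $0.99$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log_2n\rceil$. Start with $S=T=[n]$ and $s=2^\ell$. We maintain $|S|,|T|\le s$, and repeat the following round while $s\ge8/\theta$.

Draw $m=O(\log n)$ copies $Z_t$ of a $(q,qs)$-majorant of $W[S,T]$, and let $F_t=Z_t\circ A'[S,T]$. Let $\delta^2=\theta/(38400\,\ell mq)$. Compute each $F_tG$, where $G$ is as in Fact~\ref{fact:jl} with $O(\delta^{-2}\log n)$ columns. Sketch each $F_t^\top$ in the same way. Each of the following fails with probability at most $1/(300\ell)$:
\begin{itemize}
\item the $Z_t$ cover $W[S,T]$;
\item $\sum_t\|F_t\|_F^2\le300\,\ell mqs\|R\|_F^2$, by Markov's inequality;
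\item Fact~\ref{fact:jl} holds for every row and column of every $F_t$, at every index.
\end{itemize}
Assume that all three hold. With $\omega_t$ from \eqref{eq:cover}, give row $i\in S$ the score
\[
x_i=\max_{t,\ j\in T}|(\omega_t)_{ij}|\Big(|(F_tGG^\top)_{ij}|+2\delta\|(F_tG)_{i,*}\|\Big).
\]
The bracket lies between $|(F_t)_{ij}|$ and $|(F_t)_{ij}|+4\delta\|(F_t)_{i,*}\|$. Hence
\[
\max_{j\in T}|R_{ij}|\le x_i\le\max_{j\in T}|R_{ij}|+4\delta\max_t\|(F_t)_{i,*}\| ,
\]
and so
\[
\sum_ix_i^2\le2\|R\|_F^2+32\delta^2\sum_t\|F_t\|_F^2\le(2+\theta s/4)\|R\|_F^2 .
\]
At most $2/\theta+s/4\le s/2$ rows have $x_i^2\ge\theta\|R\|_F^2$. If $(i_0,j_0)\in S\times T$, then $i_0$ is one of them.

Score the columns of the same submatrix symmetrically. Keep the $s/2$ highest-scoring rows and columns (all of them if there are fewer), and halve $s$. The entry $(i_0,j_0)$ survives. There are at most $\ell$ rounds, and we output the final $S$.
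\end{proof}

\begin{lemma}[Sampling a row]\label{lem:sample}
Let $R\neq0$ be a residual and $p_i=\|R_{i,*}\|^2/\|R\|_F^2$. With $\poly(q,\log n)$ queries, we can draw a random row index that equals each $i$ with probability at least $p_i/\Lambda_1$, where $\Lambda_1=O(\log^2n)$. With as many queries, we can estimate $\|R\|_F^2$ within a factor $100$ with probability $0.9$.
\end{lemma}
\begin{proof}
First suppose that $p_i\ge\theta$. Divide each column $j$ by $\sqrt{\xi_j}$, with independent exponentials $\xi_j$. By Fact~\ref{fact:exp}, except with probability $0.02$, some entry of row $i$ now has square at least $\theta\|R\|_F^2/5$, while the squared Frobenius norm is at most $\Lambda\|R\|_F^2$. Lemma~\ref{lem:heavy} then gives a list of at most $40\Lambda/\theta$ rows, which contains $i$ with overall probability at least $0.97$. Call this procedure $\mathsf{List}(\theta)$.

For both claims, first divide each row $i$ of $R$ by $\sqrt{\xi'_i}$, using fresh exponentials.

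To sample, run $\mathsf{List}(1/(1+\Lambda))$ on the scaled matrix and output a uniform member of the list. With probability $1-e^{-p_i}\ge p_i/2$ we have $\xi'_i\le p_i$, and then row $i$ has squared norm at least $\|R\|_F^2$. Independently, with probability $0.99$, the other rows contribute at most $\Lambda\|R\|_F^2$. So $i$ is output with probability $\Omega(p_i/\Lambda^2)$.

To estimate, run $\mathsf{List}(1/(5\Lambda))$, read the listed rows, and output their largest scaled squared norm. By Fact~\ref{fact:exp}, with probability $0.97$, the maximum over all rows lies between $\|R\|_F^2/5$ and $100\|R\|_F^2$, and the total is at most $\Lambda\|R\|_F^2$. The maximizing row is then listed with probability $0.97$.
\end{proof}

If $R=0$, the estimator returns $0$. This completes Part~3 of Theorem~\ref{thm:main}.

\section{LEARNING THE RESIDUAL}\label{sec:learn}

Two feasible solutions differ by a matrix of rank at most $2k$. So we measure a residual by
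\[
\Phi(R):=\sup\{\langle R,W\circ Y\rangle:\ \rank(Y)\le2k,\ \|W\circ Y\|_F=1\}\ \le\ \|R\|_F .
\]
We show that a residual with large $\Phi$ can be shrunk using few queries. Put $K=2kq$.

\subsection{Correlation Comes from Dense Entries}
Suppose that $\|R\|_F=1$. Then $\pi_{ij}=R_{ij}^2$ is a probability distribution. Let $p$ and $p'$ be its row and column marginals. For $\eta\in(0,1)$, define
\[
D:=65qK^2/\eta^6,\qquad \mathcal D:=\{(i,j):\pi_{ij}\le Dp_ip'_j\}.
\]

\begin{lemma}\label{lem:dense}
If $G=W\circ Y$ with $\rank(Y)\le2k$ and $\|G\|_F=1$, then $\sum_{(i,j)\notin\mathcal D}|R_{ij}G_{ij}|\le2\eta$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{(i,j)\notin\mathcal D:|G_{ij}|\ge\eta|R_{ij}|\}$. The other entries outside $\mathcal D$ contribute at most $\eta$. By Cauchy--Schwarz, it suffices to show $\pi(\mathcal B)\le\eta^2$. Suppose not.

Draw $t=4K$ entries $(i_a,j_a)$ independently from $\pi$ conditioned on $\mathcal B$. Then draw a $(q,qt)$-majorant $Z$ of the submatrix of $W$ on the chosen rows and columns. The $t\times t$ matrix
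\[
C_{ab}=Z_{i_aj_b}Y_{i_aj_b}\big/\sqrt{p_{i_a}p'_{j_b}}
\]
has rank at most $K$, even if indices repeat. For $a\ne b$, the indices $i_a$ and $j_b$ are independent, with laws bounded by $p/\eta^2$ and $p'/\eta^2$. Hence
\[
\E[C_{ab}^2]\le qt\,\eta^{-4}\sum_{i,j}G_{ij}^2=qt\,\eta^{-4}.
\]

Let $I=\{a:|Z_{i_aj_a}|\ge W_{i_aj_a}\}$. Then $\E|I|\ge2K$, and $C_{aa}^2\ge\eta^2D$ for every $a\in I$. Divide each row of $C[I,I]$ by its diagonal entry. The result has unit diagonal and rank at most $K$. By the Eckart--Young theorem, its squared Frobenius distance from the identity is at least $|I|-K$. Taking expectations,
\[
K\le\frac{1}{\eta^2D}\sum_{a\ne b}\E[C_{ab}^2]\le\frac{64qK^3}{\eta^6D}<K,
\]
which is a contradiction.
\end{proof}

\subsection{A Finite Alphabet}
Draw $m=O(\log n)$ copies of a $(q,qn)$-majorant of $W$. Note that $q\le n$. By Markov's inequality and a union bound, some outcome covers $W$ and satisfies
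\begin{equation}\label{eq:crude}
|(Z_t)_{ij}|\le\Gamma W_{ij}\quad\text{for all }t,i,j,\qquad\text{where } 1\le\Gamma\le n^{O(1)}.
\end{equation}
Fix this cover and its matrices $\omega_t$ until the end of Section~\ref{sec:recover}. Only $\log\Gamma$ will enter our bounds.

\begin{lemma}\label{lem:alphabet}
There are a finite set $\cA$ with $\log|\cA|=O(K\log n\log(n/\eta))$ and known functions $\varphi_{ij}:\cA\times\cA\to\R$, with $\varphi_{ij}=0$ whenever $W_{ij}=0$, such that the following holds. For every $G$ as in Lemma~\ref{lem:dense}, some $u,v\in\cA^n$ satisfy $\sum_{i,j}(\varphi_{ij}(u_i,v_j)-G_{ij})^2\le\eta^2$.
\end{lemma}
\begin{proof}
Let $\zeta=\eta/(2nK\Gamma)$. A letter of $\cA$ is an $m$-tuple $a=(a_1,\dots,a_m)$ of vectors in $(\zeta\mathbb Z\cap[-\Gamma,\Gamma])^K$. Define $\varphi_{ij}(a,b)=\sum_t(\omega_t)_{ij}\langle a_t,b_t\rangle$.

By \eqref{eq:cover}, $G=\sum_t\omega_t\circ(Z_t\circ Y)$. Each $Z_t\circ Y$ has rank at most $K$, and has Frobenius norm at most $\Gamma$ by \eqref{eq:crude}. Its singular value decomposition gives two $n\times K$ factors with entries in $[-\Gamma,\Gamma]$. Round these entries toward zero to multiples of $\zeta$, and let $u_i$ and $v_j$ collect the rounded rows. Each entry of each product changes by at most $2K\Gamma\zeta=\eta/n$. The claim follows because the $\omega_t$ have disjoint supports and entries in $[-1,1]$.
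\end{proof}

\subsection{One Descent Step}

\begin{lemma}\label{lem:step}
For $\epsilon\in(0,1)$ there is $\gamma=1/\poly(q,k,1/\epsilon,\log n)$ with the following property. Given a residual $R$ and an integer $\tau\ge1$, we can use $\tau+\poly(q,k,1/\epsilon,\log n)$ queries to compute a matrix $H$, supported on the support of $W$, with
\[
\E\|R-H\|_F^2\le\Big(1+\frac1\tau-\gamma\cdot\mathbf 1\big[\Phi(R)\ge\epsilon\|R\|_F\big]\Big)\|R\|_F^2 .
\]
\end{lemma}
\begin{proof}
The procedure below never uses $\|R\|_F$. Its output scales linearly with $R$ and is $0$ when $R=0$. So we assume $\|R\|_F=1$ in the analysis. Put $\eta=\epsilon/14$ and $L=4\Lambda_1\sqrt D/\eta^3$.

{\bf Step 1: substitutes for the marginals.}
Draw $O(D\Lambda_1\eta^{-2}\log n)$ independent columns by Lemma~\ref{lem:sample}, and read them. The squared entries of each column, once normalized, form a distribution on $[n]$; for a zero column use the uniform distribution. Let $\mu$ be the equal mixture of the average of these distributions and the uniform distribution. Define $\nu$ in the same way from sampled rows.

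Call row $i$ \emph{regular} if $p_i>0$ and $\sum_{j:(i,j)\in\mathcal D}\pi_{ij}\ge\eta^2p_i$. Define regular columns similarly. For a regular row $i$ and a sampled column $j$, consider $\mathbf 1[(i,j)\in\mathcal D]\,\pi_{ij}/p'_j$, taken to be $0$ if $p'_j=0$. This variable lies in $[0,Dp_i]$ and has mean at least $\eta^2p_i/\Lambda_1$. By the Chernoff bound and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:marginals}
\mu_i\ge\frac{\eta^2p_i}{4\Lambda_1}\quad\text{and}\quad\nu_j\ge\frac{\eta^2p'_j}{4\Lambda_1}\qquad\text{for all regular rows $i$ and columns $j$.}
\end{equation}

{\bf Step 2: a bounded labeling problem.}
Let $e_{ij}=R_{ij}/\sqrt{\mu_i\nu_j}$, so that $\E_{\mu\times\nu}[e_{ij}^2]=1$. Let $f_{ij}(a,b)$ be $\varphi_{ij}(a,b)/\sqrt{\mu_i\nu_j}$ clipped to $[-L,L]$. For $u,v\in\cA^n$, define
\[
\val(u,v)=\E_{i\sim\mu,\,j\sim\nu}[e_{ij}f_{ij}(u_i,v_j)] .
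\]
We claim that if $\Phi(R)\ge\epsilon$ and \eqref{eq:marginals} holds, then $\max\val\ge\epsilon-6\eta$.

Choose $G$ as in Lemma~\ref{lem:dense} with $\langle R,G\rangle\ge\epsilon-\eta/2$, and let $g_{ij}=G_{ij}/\sqrt{\mu_i\nu_j}$. Clipping $g$ to $[-L,L]$ lowers $\E_{\mu\times\nu}[e_{ij}g_{ij}]=\langle R,G\rangle$ by at most $\sum_{|g_{ij}|>L}|R_{ij}G_{ij}|$. We split this sum into three parts.
\begin{itemize}
\item Entries outside $\mathcal D$ contribute at most $2\eta$, by Lemma~\ref{lem:dense}.
\item Entries of $\mathcal D$ whose row or column is not regular have $\pi$-mass at most $2\eta^2$. They contribute at most $\sqrt2\eta$.
\item On the other entries, \eqref{eq:marginals} gives $|e_{ij}|\le4\Lambda_1\sqrt D/\eta^2=\eta L\le\eta|g_{ij}|$. They contribute at most $\eta$.
\end{itemize}
Clipping is $1$-Lipschitz, so passing to the labels from Lemma~\ref{lem:alphabet} loses at most another $\eta$. This proves the claim.

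{\bf Step 3: finding good labels.}
Let $t=O(L^2\eta^{-2}\log(2|\cA|))$ be such that $2L\sqrt{2\ln(2|\cA|)/t}\le\eta/6$. Read independent columns $j_1,\dots,j_t\sim\nu$ and rows $i_1,\dots,i_t\sim\mu$. For each $z\in\cA^t$, with ties broken by a fixed rule, define
\[
u^z_i=\arg\max_{a\in\cA}\sum_{l=1}^te_{ij_l}f_{ij_l}(a,z_l),\qquad
v^z_j=\arg\max_{b\in\cA}\sum_{l=1}^te_{i_lj}f_{i_lj}(u^z_{i_l},b).
\]
Then read $t^2$ fresh entries drawn from $\mu\times\nu$. Let $(\wh u,\wh v)$ be the pair $(u^z,v^z)$ with the largest empirical value on these entries, and put $c=\val(\wh u,\wh v)$.

Condition on $\mu,\nu$. Let $(u^*,v^*)$ maximize $\val$, and consider $z=(v^*_{j_1},\dots,v^*_{j_t})$. For each row $i$, apply Fact~\ref{fact:uniform} to the functions $j\mapsto f_{ij}(a,v^*_j)$, $a\in\cA$. An empirical maximizer loses at most twice the largest deviation. Averaging over $i\sim\mu$ and using Jensen's inequality gives
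\[
\E[\val(u^z,v^*)]\ge\val(u^*,v^*)-\eta/3 .
\]
The rows $i_l$ are independent of $u^z$. So the same argument on columns gives
\[
\E[\val(u^z,v^z)]\ge\E[\val(u^z,v^*)]-\eta/3 .
\]
The last selection is among at most $|\cA|^t$ pairs and uses $t^2$ samples. By Fact~\ref{fact:uniform} it also loses at most $\eta/3$ in expectation. Altogether $\E[c\mid\mu,\nu]\ge\max\val-\eta$.

If $\Phi(R)\ge\epsilon$, this conditional mean is at least $\epsilon-7\eta=\epsilon/2$ whenever \eqref{eq:marginals} holds. In that case $\E[c^2]\ge\epsilon^2/8$.

{\bf Step 4: the update.}
Let $F_{ij}=\sqrt{\mu_i\nu_j}f_{ij}(\wh u_i,\wh v_j)$. Then $\langle R,F\rangle=c$ and $\|F\|_F\le L$. Let $\wh c$ be the empirical value of $(\wh u,\wh v)$ on $\tau$ fresh entries, so that $\E[(\wh c-c)^2]\le L^2/\tau$. Output $H=\wh cF/L^2$. Then
\[
\|R-H\|_F^2\le1-\frac{2c\wh c}{L^2}+\frac{\wh c^{\,2}}{L^2}=1-\frac{c^2}{L^2}+\frac{(\wh c-c)^2}{L^2}.
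\]
Taking expectations proves the lemma with $\gamma=\epsilon^2/(8L^2)$.
\end{proof}

\section{RECOVER A SOLUTION}\label{sec:recover}

We iterate the descent step until $\Phi$ is small, and then project onto $\cM$. Write $B=W\circ A$.

\begin{lemma}\label{lem:boost}
Given a residual $R$ and $\epsilon\in(0,1)$, we can use $\poly(q,k,1/\epsilon,\log n)$ queries to compute $\wh R$ with $\E[\Phi(R-\wh R)]\le2\epsilon\|R\|_F$.
\end{lemma}
\begin{proof}
Let $\tau=\lceil4/(\gamma\epsilon^2)\rceil$ and $R_0=R$. For $0\le l<\tau$, apply Lemma~\ref{lem:step} to $R_l$ and put $R_{l+1}=R_l-H_l$. Define
\[
a_l=\E\|R_l\|_F^2,\qquad b_l=\E\big[\|R_l\|_F^2\,\mathbf 1[\Phi(R_l)\ge\epsilon\|R_l\|_F]\big].
\]
Then $a_{l+1}\le(1+1/\tau)a_l-\gamma b_l$. This gives $a_l\le3a_0$, and summing gives $\gamma\sum_{l<\tau}b_l\le4a_0$.

We have $\E[\Phi(R_l)^2]\le\epsilon^2a_l+b_l$. So for a uniformly random $l<\tau$, we get $\E[\Phi(R_l)^2]\le4\epsilon^2a_0$. Output $\wh R=H_0+\dots+H_{l-1}$.
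\end{proof}

\begin{lemma}\label{lem:project}
If $M$ is a point of $\cM$ nearest to a matrix $\wh B$, then $\|B-M\|_F\le\sqrt{\OPT}+2\Phi(B-\wh B)$.
\end{lemma}
\begin{proof}
Let $M^*\in\cM$ be optimal for $B$. Expanding $\|\wh B-M\|_F^2\le\|\wh B-M^*\|_F^2$ gives
\[
\|B-M\|_F^2-\OPT\le2\langle B-\wh B,M^*-M\rangle .
\]
The matrix $M^*-M$ is a limit of matrices $W\circ Y$ with $\rank(Y)\le2k$. So the right side is at most $2\Phi(B-\wh B)(\|B-M\|_F+\sqrt{\OPT})$. Divide by the last factor; if it is zero, the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
{\bf Initialization.} Use the cover \eqref{eq:crude}. For $\rank(X)\le k$, the matrix $Z_t\circ X$ has rank at most $K$, and $\|Z_t\circ(A-X)\|_F\le\Gamma\|W\circ(A-X)\|_F$. So Fact~\ref{fact:svd}, with $O(Kq)$ queries, gives $B_t$ with $\E\|Z_t\circ A-B_t\|_F\le\sqrt2\,\Gamma\sqrt{\OPT}$. Let $M_0$ be a point of $\cM$ nearest to $\sum_t\omega_t\circ B_t$. By \eqref{eq:cover} and Lemma~\ref{lem:project},
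\[
\E\|B-M_0\|_F\le n^{O(1)}\sqrt{\OPT}.
\]

{\bf Refinement.} Put $\epsilon_0=\epsilon/600$. Given $M_l$, apply Lemma~\ref{lem:boost} with accuracy $\epsilon_0$ to the residual $R=B-M_l$. Let $M_{l+1}$ be a point of $\cM$ nearest to $M_l+\wh R$. Let $x_l$ be the expectation of the nonnegative variable $\|B-M_l\|_F-\sqrt{\OPT}$. By Lemma~\ref{lem:project},
\begin{equation}\label{eq:recursion}
x_{l+1}\le4\epsilon_0\big(x_l+\sqrt{\OPT}\big),\qquad\text{and hence}\qquad x_l\le8\epsilon_0\sqrt{\OPT}+2^{-l}x_0 .
\end{equation}
After $l=O(\log(n/\epsilon))$ rounds, $x_l\le9\epsilon_0\sqrt{\OPT}$. By Markov's inequality, $\|B-M_l\|_F\le(1+0.3\epsilon)\sqrt{\OPT}$ with probability at least $0.95$. Squaring completes the proof.
\end{proof}

\section{GLOBAL MAJORANTS}\label{sec:global}

When one majorant serves the whole matrix, a spectral argument replaces Lemma~\ref{lem:boost}.

\begin{lemma}\label{lem:global}
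Suppose that $W$ has a $(q,\lambda)$-majorant $Z$ with $\lambda\ge1$. Given a residual $R$ and $\epsilon\in(0,1)$, we can use $\wt O(kq\lambda^2/\epsilon^2)$ queries to compute $\wh R$ with $\E[\Phi(R-\wh R)\mathbf 1_{\mathcal G}]\le2\epsilon\|R\|_F$. Here $\mathcal G$ is an event of probability at least $1-(\epsilon/n)^{c_0}$, for any chosen constant $c_0$.
\end{lemma}
\begin{proof}
{\bf Step 1: sampling.}
Write $R=W\circ A'$, and draw $m=O(\log(n/\epsilon))$ copies $Z_t$ of $Z$. Sketch each $Z_t\circ A'$ on both sides by Fact~\ref{fact:jl}, with constant accuracy. This takes $\wt O(q)$ queries. Let $\rho_i=4\sum_t\|(Z_t\circ A')_{i,*}G\|^2$, and define $\rho'_j$ similarly for columns.

Let $\mathcal G$ be the event that $\rho_i\ge\|R_{i,*}\|^2$ and $\rho'_j\ge\|R_{*,j}\|^2$ for all $i,j$. It holds whenever the copies cover $W$ and the sketches succeed. The total $\varrho=\sum_i\rho_i+\sum_j\rho'_j$ satisfies $\E[\varrho]=O(m\lambda)\|R\|_F^2$.

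Condition on an outcome in $\mathcal G$. If either sum is zero, then $R=0$ and we output $0$. Otherwise let $t=\wt O(\delta^{-2})$, with $\delta$ chosen below. Let $P'$ sample and rescale $t$ columns with probabilities proportional to $\rho'_j$. Then $\|RP'\|_F^2\le\varrho$ always. Next let $P$ sample and rescale $t$ rows with probabilities proportional to $\rho_i+\|(RP')_{i,*}\|^2$. Read these columns and rows.

{\bf Step 2: one sample serves any fixed reweighting.}
Let $F=\omega\circ R$, where $\omega$ is a fixed known matrix with entries in $[-2,2]$. We know $C=FP'$ and $PF$. Put $\wh F=C\wh X$, where $\wh X$ minimizes $\|PF-PCX\|$ subject to $\|X\|\le\sqrt2$. We claim that
\begin{equation}\label{eq:cur}
\E_{P,P'}\|F-\wh F\|^2=O(\delta^2\varrho).
\end{equation}

We apply Fact~\ref{fact:chernoff} three times with $\beta=\delta^2$. The first application, to $F^\top$, gives $FF^\top\preceq2CC^\top+8\delta^2\varrho I$. Thus $F$ equals the block matrix $[\sqrt2\,C,\ \delta\sqrt{8\varrho}\,I]$ times a matrix of norm at most one. That is, $F=CX+N$ with $\|X\|\le\sqrt2$ and $\|N\|^2\le8\delta^2\varrho$. The matrices $X$ and $N$ are determined before $P$ is drawn.

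Both $\|C_{i,*}\|^2$ and $\|N_{i,*}\|^2$ are at most $16(\rho_i+\|(RP')_{i,*}\|^2)$. So the fact also applies to $N$ and to $C$, with $32\varrho$ in place of $\varrho$. It gives
\[
\|PN\|^2=O(\delta^2\varrho),\qquad \|Cx\|^2\le2\|PCx\|^2+O(\delta^2\varrho)\|x\|^2\ \text{ for all }x .
\]
By the choice of $\wh X$, we have $\|PC(X-\wh X)\|\le2\|PN\|$. Hence $\|C(X-\wh X)\|^2=O(\delta^2\varrho)$, and so $\|F-\wh F\|^2=O(\delta^2\varrho)$. The three applications fail with total probability at most $3\delta^2$, and $\|F-\wh F\|^2=O(\varrho)$ always. This proves \eqref{eq:cur}.

{\bf Step 3: averaging over the majorant.}
For each outcome of $Z$, define
\[
(\omega_Z)_{ij}=\frac{W_{ij}}{Z_{ij}\cdot\Pr[|Z_{ij}|\ge W_{ij}]}\quad\text{if }|Z_{ij}|\ge W_{ij}>0,
\]
and $(\omega_Z)_{ij}=0$ otherwise. These entries lie in $[-2,2]$, and $\E_Z[\omega_Z\circ Z]=W$. Let $F_Z=\omega_Z\circ R$, and let $\wh F_Z$ be its estimate from Step~2.

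Since $Z$ vanishes almost surely wherever $W$ does, we can define $\wh R$ by $W\circ\wh R=\E_Z[Z\circ\wh F_Z]$. This needs no further queries. For $\rank(Y)\le2k$, the matrix $Z\circ Y$ has rank at most $2kq$, and $\E_Z\|Z\circ Y\|_F^2\le\lambda\|W\circ Y\|_F^2$. Therefore
\[
\langle R-\wh R,W\circ Y\rangle=\E_Z\langle F_Z-\wh F_Z,Z\circ Y\rangle
\le\sqrt{2kq\lambda}\,\big(\E_Z\|F_Z-\wh F_Z\|^2\big)^{1/2}\|W\circ Y\|_F .
\]
With \eqref{eq:cur}, this gives $\E[\Phi(R-\wh R)^2\mathbf 1_{\mathcal G}]=O(kq\lambda^2m\delta^2)\|R\|_F^2$. Take $\delta^2$ to be a small constant times $\epsilon^2/(kq\lambda^2m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}, Part 2]
Start from $M_0=0$. Run $l=O(\log(n/\epsilon))$ rounds of the refinement in Section~\ref{sec:recover}, using Lemma~\ref{lem:global} in place of Lemma~\ref{lem:boost}. For a large enough $c_0$, all the events $\mathcal G$ hold with probability $0.99$.

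Include in $x_l$ the indicator that these events have held so far. Then \eqref{eq:recursion} remains valid, with $x_0\le\|B\|_F$. By Markov's inequality, with probability at least $0.9$,
\[
\|B-M_l\|_F\le(1+0.3\epsilon)\sqrt{\OPT}+20\cdot2^{-l}\|B\|_F .
\]
Square this using $(a+b)^2\le(1+\epsilon/10)a^2+(1+10/\epsilon)b^2$.
\end{proof}

\section{LOCAL RANK OF COMMON WEIGHTS}\label{sec:examples}

\begin{lemma}\label{lem:examples}
The following hold.
\begin{itemize}
\item {\bf Part 1.} If $W_{ij}\le|Z_{ij}|\le\kappa W_{ij}$ for all $i,j$, where $Z$ has rank $r$, then $\lr(W)\le\max\{r,\lceil\kappa\rceil\}$.
\item {\bf Part 2.} A $0/1$ mask with at most $d\ge1$ zeros per row has a $(2d,1)$-majorant.
\item {\bf Part 3.} If $W$ has a triangular $t\times t$ submatrix with positive diagonal, then $\lr(W)\ge t/2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Let $q=\max\{r,\lceil\kappa\rceil\}$. If $s\le q$, the submatrix of $W$ is its own majorant. If $s>q$, use $Z$, since $\kappa^2\le qs$.

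{\bf Proof of Part 2.} Hash the columns independently and uniformly into $b$ buckets. Put $Z_{ij}=1$ if the bucket of $j$ contains no zero of row $i$, and $Z_{ij}=0$ otherwise. Columns in the same bucket are equal, so $\rank(Z)\le b$. The matrix $Z$ vanishes wherever $W$ does. Every other entry equals $1$ with probability at least $1-d/b$. Take $b=2d$.

{\bf Proof of Part 3.} A majorant of this submatrix is almost surely triangular. In expectation it has at least $t/2$ nonzero diagonal entries.
\end{proof}

This proves the table in Section~\ref{sec:intro}. For the sliding window, apply Part~3 to the first $n-w$ rows and the last $n-w$ columns. A block-diagonal mask with $r$ blocks has rank $r$ and local rank at least $r/2$. Zeroing the strict upper triangle of a $(d+1)\times(d+1)$ corner of the all-ones mask leaves at most $d$ zeros per row, and gives local rank above $d/2$. By Part~2 of Theorem~\ref{thm:main}, these two masks need $\Omega(r)$ and $\Omega(d)$ queries, even with the additive error of Theorem~\ref{thm:sharp} when $n^{-c}\le0.01$.

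Our last example shows that a single majorant of the whole matrix would not give a characterization.

\begin{lemma}\label{lem:separation}
For all large $n$, there is a positive $W$ with $\lr(W)\le401$ that has no $(n^{0.4},n^{0.1}/4)$-majorant.
\end{lemma}
\begin{proof}
Let $\mathcal H\subseteq[n]\times[n]$ be a random bipartite graph with edge probability $n^{-1/2}$. Put $W_{ij}=\delta:=n^{-0.05}$ on $\mathcal H$, and $W_{ij}=1$ elsewhere. Let $J$ be the all-ones matrix.

{\bf The local rank is small.} For $s\ge n^{0.1}$, the matrix $J$ is a $(1,s)$-majorant. Now let $s<n^{0.1}$. The probability that some set of $v\le2n^{0.1}$ vertices spans $3v$ edges is at most
\[
\sum_{1\le v\le2n^{0.1}}(2n)^v\binom{v^2}{3v}n^{-3v/2}\le\sum_{v\ge1}(16n^{-0.2})^v=o(1).
\]
If there is no such set, we can empty the graph on $S\times T$ by repeatedly deleting a vertex of degree at most $5$. This splits its edges into a set with at most $5$ per row and a set with at most $5$ per column.

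Apply the hashing in Lemma~\ref{lem:examples} with $b=20$ to the first set, and its transposed version to the second. This gives $Z'$ and $Z''$. Then $Z'\circ Z''+\delta J$ has rank at most $401$ and equals $\delta$ on $\mathcal H$. Every other entry lies in $[0,2]$, and is at least $1$ with probability at least $1/2$. So it is a $(401,4)$-majorant.

{\bf There is no global majorant.} Suppose that $Z$ is one with the stated parameters. Then $\Pr[|Z_{ij}|\ge1]$ is at most $1/4$ on $\mathcal H$ and at least $1/2$ elsewhere. By the Chernoff bound, there are $O(\log n)$ outcomes of $Z$ such that $\mathcal H$ is exactly the set of entries where fewer than a $3/8$ fraction have $|Z_{ij}|\ge1$.

The quantities $Z_{ij}^2-1$ are $n^2$ polynomials of degree four in at most $2n^{1.4}$ variables. By Warren's theorem \cite{w68}, they have $2^{O(n^{1.4}\log n)}$ sign patterns. So only $2^{O(n^{1.4}\log^2n)}$ graphs can arise in this way. Each graph has probability at most $e^{-n^{1.5}}$, so $\mathcal H$ is among them with probability $o(1)$.
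\end{proof}

\section{CONCLUSION}\label{sec:conclusion}

For every weight matrix, the local rank determines the query complexity of weighted low-rank approximation up to a polynomial. In particular, it decides when $n^{o(1)}$ products with $A$ are enough. The easy weights include the block masks of \cite{llss25}, with no condition on $A$, and many weights that are far from low rank. Causal masks and narrow sliding windows need $\Omega(n)$ products. It remains open to find a parameter that is tight up to logarithms for all weights in the presence of noise.

\section{LIMITATIONS}\label{sec:limitation}

Our upper bounds control access to $A$, and they are not running-time bounds. The algorithm enumerates labels and projects onto $\cM$, and this projection is NP-hard in general \cite{gg11}. We also give no efficient way to find majorants for an arbitrary $W$. The polynomial in Theorem~\ref{thm:main} has large degree, so we locate the threshold of $n^{1-\Omega(1)}$ queries only in the settings of Theorem~\ref{thm:sharp}. Finally, the lower bounds concern black-box products with $A$. They do not apply to an algorithm that is given products with $W\circ A$, or the queries and keys of an attention layer.

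\section{SOCIETAL IMPACT}\label{sec:impact}

The results are mathematical and involve no data or deployed system. We know of no direct harm that they could cause.

\end{document}
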